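# MINIMAX RATES FOR LEARNING POPULATION-PRESERVING LOSS CORRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A centered correction to a loss leaves population rankings intact but changes which candidate wins on a sample. A $d$-parameter correction can be learned from $N$ tasks with at most $M$ candidates at excess risk $O(\sqrt{d\log(2M)/N})$. The sharp dependence on $M$ and on the training horizon $m$ was left open. We determine it, together with the role of the number $v$ of evaluation observations per task. Put $\rho=\min\{1,\sqrt{\log M/m}\}$ and $\nu=\min\{1/v,M/\sqrt{mv}\}$. Within-task cross-validation, with a fallback to direct loss, achieves excess risk of order

$$\min\Big\{\rho,\ \sqrt{(\rho+\nu)\,d\log(Mm)/N}\Big\}.$$

For $d\ge2$ and $M\ge3$, this is minimax optimal up to universal constants for every $N$ when $\nu\le\rho$, and for every $v$ when $N$ is large. For fixed bank size it improves the earlier bound by a factor $m^{1/4}/\sqrt{\log(2m)}$, even with one evaluation observation. The proof uses an $O(M\sqrt n)$ bound on the average sensitivity of the maximizer of $M$ affine functions of $n$ signs. When $v\ge m$, adding a learned guard to the selection rule lowers the rate to $\sqrt{d/(mN)}$ for fixed bank size.

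## 1 INTRODUCTION

Anonymous (2026) studies shared loss corrections that are learned on source tasks and then used for empirical selection on a new task. Its central statistical guarantee, Theorem 4, bounds the excess risk of held-out welfare fitting by $O(\sqrt{d\log(2M)/N})$. Its Theorem 5 gives a lower bound of order $\min\{1,\sqrt{d/N}\}$ for two candidates and one training observation. The paper notes that these results do not settle the dependence on $M$ or $m$.

The horizon matters because uncorrected selection already has risk at most $\sqrt{\log M/m}$. The existing guarantee improves on doing nothing only when $N$ exceeds a multiple of $dm$. We show that, for fixed $M\ge3$ and $d\ge2$, the true threshold is of order $d\sqrt m\log(2m)$.

Our results address three questions: how accurately one episode measures the risk of a correction, how well any procedure can choose a correction, and what is gained by changing the selection rule. Theorem 1 strengthens the earlier guarantee under the same assumptions and with the same data. Theorem 2 identifies the minimax rate, with lower bounds built from exactly centered corrections. Theorem 3 shows that one additional threshold at deployment beats that rate by a power of $m$.

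**Relation to prior theory.** The model and the use of comparison hyperplanes come from Anonymous (2026), following data-driven algorithm design (Balcan et al., 2021). Pseudo-dimension lower bounds in that field, including those of Nguyen & Nguyen (2026), do not address centering or the horizon. Bounds that improve with the optimal risk are classical (Li et al., 2001). Hanneke et al. (2024) show that proper classifiers pay an extra logarithm in such bounds. Our first lower bound adapts their device of making one error location slightly rarer than the rest.

Gupta & Kallus (2022) tune a shared parameter across decision problems by leave-one-out validation. Controlling cross-validation through stability goes back to Rogers & Wagner (1978), and Nachum et al. (2026) derive single-task limits from the majority rule. Our sensitivity lemma combines the signed-edge argument for halfspaces (Peres, 2004; Kane, 2014) with deletion averaging in the manner of Clarkson & Shor (1989). Applying Kane's theorem to each candidate separately would give $O(M\sqrt{n\log M})$, which does not match our lower bound.

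## 2 Task model and minimax risk

Tasks $\tau$ are i.i.d. from a law $\Pi$. Each has an observation law $P_\tau$, a visible descriptor $a_\tau$, and a visible bank of between $2$ and $M$ predictors $h_{\tau,i}$, fixed before sampling. On an observation $O$ with context $X$, candidate $i$ earns
$$w_i(O)=\widetilde w(a_\tau,h_{\tau,i}(X),O)\in[0,1],$$
where $\widetilde w$ is known. Write $W_i=\mathbb E_{P_\tau}w_i$ and $B_i=\max_lW_l-W_i$.

Fix real-valued measurable functions $S_{\rm b},g_1,\dots,g_d$ of descriptor, report and observation, and a nonempty Borel set $\mathcal T\subseteq\mathbb R^d$. Put $S_\vartheta=S_{\rm b}+\sum_\ell\vartheta_\ell g_\ell$. Given $m$ observations $D$, let $I_\vartheta(D)$ be the smallest index minimizing the empirical mean of $S_\vartheta$. Define
$$\mathcal R(\vartheta)=\mathbb E B_{I_\vartheta(D)},\qquad \mathcal R^\star=\inf_{\vartheta\in\mathcal T}\mathcal R(\vartheta).$$
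The learner receives $N$ episodes. Each consists of the descriptor, bank and $m+v$ i.i.d. observations of a fresh task, where $m,v\ge1$.

A *design* specifies the spaces, $\widetilde w$, the functions $g_\ell$ and a set $\mathcal T\ni0$, with the direct loss $-\widetilde w$ as base. A law $\Pi$ is *admissible* if every $g_\ell$ has mean zero for every candidate on almost every task. The minimax excess risk is
$$\mathcal E=\sup_{\text{designs}}\ \inf_{\widehat\vartheta}\ \sup_{\Pi\text{ admissible}}\mathbb E\big[\mathcal R(\widehat\vartheta)-\mathcal R^\star\big],$$
where $\widehat\vartheta$ ranges over possibly randomized procedures with values in $\mathcal T$. As in the earlier upper bound, corrections need not be uniformly bounded.

Throughout,
$$\rho=\min\Big\{1,\sqrt{\frac{\log M}{m}}\Big\},\qquad \nu=\min\Big\{\frac1v,\frac{M}{\sqrt{mv}}\Big\}.$$
The letters $c,C$ denote positive universal constants that may change between lines. Suprema and optimizing rules are assumed measurable, as in Anonymous (2026).

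## 3 Cross-validated episodic fitting

In each episode, fix $k=1+\lfloor m/v\rfloor$ disjoint folds $F_1,\dots,F_k$ of size $v$. Let $D_{-j}$ be the $m$ observations outside $F_j$, and let $\overline W_i(F)$ be the mean of $w_i$ on $F$. Score a parameter by
$$U(\vartheta)=\frac1k\sum_{j=1}^k\overline W_{I_\vartheta(D_{-j})}(F_j).$$
Let $\widehat\vartheta$ maximize the average of $U$ over the $N$ episodes to within $\varepsilon_{\rm opt}$.

**Theorem 1 (Cross-validated learning).** *Consider any base loss, affine family and task law. Fix $s\in[\mathcal R^\star+\nu,\,2]$ and $0<\delta<1$, and put $\Gamma=d\log(4M/s)+\log(2/\delta)$. With probability at least $1-\delta$,*
$$\mathcal R(\widehat\vartheta)\le\mathcal R^\star+C\Big(\sqrt{\frac{s\Gamma}{N}}+\frac{\Gamma}{N}\Big)+2\varepsilon_{\rm opt}.$$

The procedure does not use $s$. Since risks are at most one, taking $s=2$ recovers the earlier excess-risk bound up to constants.

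**Proof sketch and interpretation.** A single fold has evaluation variance of order $1/v$. The errors of two folds are correlated only through the event that replacing one fold changes the selected candidate. The following lemma controls this event without any margin condition.

**Lemma 1 (Sensitivity of selection).** *For $x\in\{-1,1\}^n$, let $f(x)$ be the smallest index maximizing $z_{0,i}+\sum_jx_jz_{j,i}$ over $1\le i\le M$. For uniform $x$, with $x^{\oplus j}$ denoting a flip of coordinate $j$,*
$$\operatorname{AS}(f):=\sum_{j=1}^n\mathbb P\{f(x)\ne f(x^{\oplus j})\}\le3M\sqrt n.$$

The averaged evaluation error therefore has second moment $O(\nu)$. A localized empirical-process bound completes the argument. Appendix A contains the proofs.

## 4 The minimax rate

**Theorem 2 (Dependence on bank size, horizon and evaluation budget).** *For all $d\ge1$ and $M\ge2$,*
$$\mathcal E\le C\min\Big\{\rho,\sqrt{\frac{(\rho+\nu)\,d\log(Mm)}{N}}\Big\}.\tag{1}$$
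*Let $d\ge2$ and $M\ge3$. For all $m,v,N\ge1$, even if the law of each sampled task is revealed,*
$$\mathcal E\ge c\min\Big\{\rho,\sqrt{\frac{\rho\,d\log(Mm)}{N}}\Big\}.\tag{2}$$
*For all $m,v\ge1$ and all $N\ge N_0(d,M,m,v)$,*
$$\mathcal E\ge c\sqrt{\frac{(\rho+\nu)\,d\log(Mm)}{N}}.\tag{3}$$

Bounds (1) and (2) match for every $N$ once $v\ge\min\{M^2/\log M,\sqrt{m/\log M}\}$. The table lists special cases for $d\ge2$ and $M\ge3$.

| Regime | Order of $\mathcal E$ | Range of $N$ |
|---|---|---|
| $m=1$, any $v$ | $\min\{1,\sqrt{d\log M/N}\}$ | all |
| $v\ge\sqrt m$ | $\min\{\rho,\sqrt{\rho\,d\log(Mm)/N}\}$ | all |
| $M$ fixed, any $v$ | $\min\{m^{-1/2},m^{-1/4}\sqrt{d\log(2m)/N}\}$ | all |
| $v=1$, $M\ge\sqrt m$ | $\sqrt{d\log M/N}$ | large |

**Why a fourth root appears.** A correction can remove regret of order $\rho$ on common tasks while causing unit regret on a fraction of order $\rho$ of the others. Its regret then has variance of order $\rho$, rather than $\rho^2$. Each free parameter can choose among about $M/\rho$ locations for these rare errors, which accounts for the logarithm. Bound (3) uses a different construction, in which many selection boundaries lie within the typical range of a sample sum. Appendix B gives both.

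## 5 Guarded deployment

Rare large errors are visible in the target sample. Let $\widehat W_i$ be training welfare, let $I^0$ be its smallest maximizer, and put $G_\vartheta=\widehat W_{I^0}-\widehat W_{I_\vartheta}\ge0$. The guarded selector $I_{\vartheta,t}$ returns $I_\vartheta$ if $G_\vartheta\le t$, and $I^0$ otherwise. Write $\mathcal R(\vartheta,t)$ for its risk.

Put $\eta=d\log(2M)/N$. If $\eta>1/16$, deploy $I^0$. Otherwise choose $(\vartheta,t)\in\mathcal T\times[0,\rho\eta^{-1/4}/2]$ to maximize average held-out welfare, using one training–evaluation split per episode.

**Theorem 3 (Guarded learning).** *If $v\ge m$, then for any base, affine family and task law, the risk $\widehat{\mathcal R}$ of the deployed selector satisfies*
$$\mathbb E\widehat{\mathcal R}-\mathcal R^\star\le C\rho\min\{1,\sqrt{d\log(2M)/N}\}.$$
*For $v=m$, there is a two-candidate design on which every learned selection rule has expected excess risk at least $\min\{1,\sqrt{d/N}\}/(30\sqrt m)$ under some admissible law.*

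The comparator remains the best unguarded correction. For fixed $M$ and $v=m$, the guard is thus rate-optimal among all selection rules. Appendix C contains the proof.

## 6 Conclusion

The excess risk of a learned correction is governed by the worst-case direct risk $\rho$ and the cross-validation variance $\nu$. With enough evaluation data, a guard removes the fourth-root dependence on the horizon.

The lower bounds of Theorem 2 exclude $d=1$ and $M=2$. They use corrections that grow with $M$ and $m$, and in (3) also with $N$. We do not quantify $N_0$. The rate for uniformly bounded corrections, the sharp dependence on $M$ for unrestricted selectors, and efficient optimization remain open.

## A CROSS-VALIDATED LEARNING

Write $P$ for expectation over one episode and $P_N$ for the average over $N$ episodes.

### A.1 Sensitivity of selection

*Proof of Lemma 1.* At each $x$, rank the labels by decreasing score, breaking ties by index. For $M\ge2$, let $f_{-i}$ be the top label after deleting $i$. If $(a,a')$ are the top two labels at $x$, put
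$$\Phi_j(x)=\operatorname{sign}(z_{j,a}-z_{j,a'})\in\{-1,0,1\}.$$
Consider an edge $x^-,x^+$ in direction $j$, with $x_j^\pm=\pm1$ and top pairs $(a,a')$ and $(b,b')$, respectively. We claim
$$\sum_i\mathbf 1\{f_{-i}(x^-)\ne f_{-i}(x^+)\}\ge(M-1)\mathbf 1\{a\ne b\}-\tfrac12\big(\Phi_j(x^+)-\Phi_j(x^-)\big).\tag{4}$$

If $a=b$, the left side is $\mathbf 1\{a'\ne b'\}$. The right side is at most one, and it vanishes when $a'=b'$.

If $a\ne b$, the left side is $M-2+\mathbf 1\{a'\ne b\}+\mathbf 1\{b'\ne a\}$. Since $b$ overtakes $a$ along the edge, $z_{j,b}>z_{j,a}$. Thus $a'=b$ forces $\Phi_j(x^-)=-1$, and $b'=a$ forces $\Phi_j(x^+)=1$. Hence
$$\mathbf 1\{a'\ne b\}\ge\tfrac12(1+\Phi_j(x^-)),\qquad \mathbf 1\{b'\ne a\}\ge\tfrac12(1-\Phi_j(x^+)),$$
which proves (4).

Average over edges and sum over $j$ to obtain
$$(M-1)\operatorname{AS}(f)\le\sum_i\operatorname{AS}(f_{-i})+\mathbb E\sum_jx_j\Phi_j(x).$$
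The last sum is at most $\max_{a\ne a'}\sum_jx_j\operatorname{sign}(z_{j,a}-z_{j,a'})$. This is a maximum of fewer than $M^2$ Rademacher sums, so its expectation is at most $2\sqrt{n\log M}$.

Let $A_M$ be the largest possible sensitivity with $M$ labels, so $A_1=0$. We have shown
$$\frac{A_M}{M}\le\frac{A_{M-1}}{M-1}+\frac{2\sqrt{n\log M}}{M(M-1)}.$$
The weights $1/(l(l-1))$, $l\ge2$, sum to one. By Jensen's inequality and summation by parts,
$$\sum_{l\ge2}\frac{\sqrt{\log l}}{l(l-1)}\le\Big(\sum_{l\ge1}\frac{\log(1+1/l)}{l}\Big)^{1/2}\le\frac{\pi}{\sqrt6}<\frac32.$$
Summing the recursion proves the lemma. □

### A.2 The second moment of an episode

**Lemma 2.** *The variable $X_\vartheta=\max_iW_i-U(\vartheta)\in[-1,1]$ satisfies $PX_\vartheta=\mathcal R(\vartheta)$ and $PX_\vartheta^2\le2\mathcal R(\vartheta)+8\nu$.*

*Proof.* Put $I_j=I_\vartheta(D_{-j})$, $e_j=\overline W_{I_j}(F_j)-W_{I_j}$ and $\bar e=k^{-1}\sum_je_j$. Then
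$$X_\vartheta=k^{-1}\sum_jB_{I_j}-\bar e.$$
The first term lies in $[0,1]$ and has mean $\mathcal R(\vartheta)$. Each $e_j$ is centered given the task and $D_{-j}$. It remains to prove $\mathbb E\bar e^2\le4\nu$, which we do conditionally on the task.

We have $\mathbb Ee_j^2\le1/(4v)$, and hence $\mathbb E\bar e^2\le1/(4v)$.

For $k\ge2$, obtain $e_1',I_1'$ from $e_1,I_1$ by replacing $F_2$ with an independent copy. Obtain $e_2'$ from $e_2$ by replacing $F_1$ likewise. Integrating over $F_2$ gives $\mathbb Ee_1'e_2=\mathbb Ee_1'e_2'=0$, and integrating over $F_1$ gives $\mathbb Ee_1e_2'=0$. By Cauchy–Schwarz and symmetry,
$$\mathbb Ee_1e_2=\mathbb E(e_1-e_1')(e_2-e_2')\le\mathbb E(e_1-e_1')^2\le v^{-1}\mathbb P(I_1\ne I_1').$$
The last step holds because, given $I_1$ and $I_1'$, the difference is a centered average of $v$ i.i.d. variables in $[-1,1]$, and it vanishes when $I_1=I_1'$.

Generate each of $F_2,\dots,F_k$ by drawing two independent blocks and choosing between them with a uniform sign. Given these blocks and any observations outside the folds, every empirical loss on $D_{-1}$ is affine in the $k-1$ signs. Lemma 1 and exchangeability give $\mathbb P(I_1\ne I_1')\le3M/\sqrt{k-1}$. Therefore, for every $k\ge1$,
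$$\mathbb E\bar e^2\le\frac1{4kv}+\frac{3M\sqrt{k-1}}{kv}\le\frac{4M}{v\sqrt k}\le\frac{4M}{\sqrt{mv}}.\qquad\square$$

### A.3 Covering and localization

The next lemma is Dudley's (1978) sampling argument, applied directly to selected labels.

**Lemma 3.** *Suppose that, for each $\xi$, a label $\iota_\theta(\xi)$ is determined by the signs of at most $M^2$ affine functions of $\theta\in\mathbb R^{d'}$. For every law $Q$ and $0<\epsilon\le1$, any parameter set has an $\epsilon^2$-cover of size at most $(5M/\epsilon)^{4d'}$ for the distance $Q(\iota_\theta\ne\iota_{\theta'})$.*

*Proof.* Take $J\ge2$ parameters at pairwise distance above $\epsilon^2$. By a union bound, some sample of $q=\lceil2\epsilon^{-2}\log J\rceil$ points distinguishes them all.

Any $H$ affine functions on $\mathbb R^{d'}$ have at most $\sum_{i\le d'}2^i\binom Hi$ sign vectors, ties included (Anonymous, 2026, Appendix A.2). This is at most $\sum_{i\le d'}(2H)^i/i!\le[e(1+2H/d')]^{d'}$. Taking $H=qM^2$ and $y=(\log J)/d'$ gives
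$$e^y\le e\big(1+2M^2(1+2y/\epsilon^2)\big)\le4eM^2(1+y)/\epsilon^2\le8eM^2e^{y/2}/\epsilon^2.$$
Thus $J\le(5M/\epsilon)^{4d'}$, and a maximal packing is a cover. □

We use two standard inequalities. Suppose $|f|\le1$ and $Pf^2\le\sigma^2\le1$ on a class whose $L^2(Q)$ covering numbers are at most $(A/\epsilon)^V$ for all finitely supported $Q$, with $A\ge e$ and $V\ge1$. Then $Z=\sup_f|(P_N-P)f|$ satisfies
$$\mathbb EZ\le C\Big(\sigma\sqrt{\frac{V\log(A/\sigma)}N}+\frac{V\log(A/\sigma)}N\Big)$$
(Chernozhukov et al., 2014, Corollary 5.1). With probability at least $1-e^{-t}$, also $Z\le2\mathbb EZ+C(\sigma\sqrt{t/N}+t/N)$ (Bousquet, 2002).

**Lemma 4.** *Suppose a class of $[-1,1]$-valued functions and all its subclasses have uniform covering numbers at most $(5M/\epsilon)^{8d}$. Suppose $Pf^2\le8(s+\phi(f))$, where $\phi\ge0$ and $0<s\le2$. Fix $0<\lambda\le1$, and define $\Gamma$ as in Theorem 1. With probability at least $1-\delta$, every $f$ satisfies*
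$$|(P_N-P)f|\le\lambda(s+\phi(f))+\frac{C\Gamma}{\lambda N}.$$

*Proof.* Put $u=s+C_1\Gamma/(\lambda^2N)$. For $j\ge0$, apply the two inequalities to $\{f:\phi(f)\le2^ju\}$, with $\sigma^2=\min\{1,16\cdot2^ju\}\ge s/2$ and failure probability $\delta2^{-j-1}$. Since $\Gamma+j\le2^j\Gamma$, the deviation on this subclass is at most
$$C2^j\big(\sqrt{u\Gamma/N}+\Gamma/N\big)\le2^{j-1}\lambda u$$
for a large universal $C_1$. The smallest $j$ whose subclass contains $f$ has $2^{j-1}u\le\max\{u,\phi(f)\}$. A union bound finishes the proof. □

*Proof of Theorem 1.* By Jensen's inequality,
$$(X_\vartheta-X_{\vartheta'})^2\le k^{-1}\sum_j\mathbf 1\{I_\vartheta(D_{-j})\ne I_{\vartheta'}(D_{-j})\}.$$
Lemma 3, applied to an episode paired with a uniform fold index, gives the required covering bound. By Lemma 2, we may apply Lemma 4 with $\phi=\mathcal R-\mathcal R^\star$.

The parameter $\widehat\vartheta$ minimizes $P_NX_\vartheta$ to within $\varepsilon_{\rm opt}$. Comparing it with parameters whose risks tend to $\mathcal R^\star$ yields
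$$(1-\lambda)\big(\mathcal R(\widehat\vartheta)-\mathcal R^\star\big)\le\varepsilon_{\rm opt}+2\lambda s+2C\Gamma/(\lambda N).$$
Take $\lambda=\min\{1/2,\sqrt{\Gamma/(sN)}\}$. □

## B PROOF OF THE MINIMAX THEOREM

### B.1 The upper bound

Direct selection maximizes $\widehat W_i$, and $\mathbb E\max_i\widehat W_i\ge\max_iW_i$ on each task. Its risk is therefore at most $\mathbb E\max_i(\widehat W_i-W_i)\le\sqrt{\log M/(2m)}$. Hence $\mathcal R^\star\le\mathcal R(0)\le\rho$.

Put $s=\rho+\nu$ and $D=d\log(Mm)$, so that $d\log(4M/s)\le CD$. If $\sqrt{sD/N}>\rho$, return $0$. Otherwise $D/N\le s$. Integrating Theorem 1 over $\delta$, with $\varepsilon_{\rm opt}=0$, then bounds the expected excess by $C\sqrt{sD/N}$. An exact maximizer exists because only finitely many score vectors occur. This proves (1). □

### B.2 Common ingredients of the lower bounds

Assume $d\ge2$ and $M\ge3$. Contexts and predictors are constant, and any correction function not specified on a task type is zero there.

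Half of the tasks are the following *anchor*, which has its own descriptor. An observation consists of independent uniform signs $\xi_2,\dots,\xi_M$. Candidate 1 has constant welfare $1/2+\rho/24$ and $g_1=0$. Candidate $i\ge2$ has welfare $(1+\xi_i)/2$ and $g_1=\xi_i/2$.

**Lemma 5.** *The anchor has risk zero if $\vartheta_1=1$, and risk at least $p:=\rho/2400$ if $\vartheta_1<1/2$.*

*Proof.* Candidate $i\ge2$ has empirical loss $-1/2-(1-\vartheta_1)\bar\xi_i/2$. This proves the first claim. When $\vartheta_1<1/2$, it also shows that regret $\rho/24$ occurs if some $\bar\xi_i\ge\rho/6$.

Let $Y=\exp(m\rho\bar\xi_i)$. We have $1\le m\rho^2\le\log M$, and
$$\mathbb EY=(\cosh\rho)^m\ge e^{m\rho^2/3},\qquad \frac{\mathbb EY^2}{(\mathbb EY)^2}=(1+\tanh^2\rho)^m\le M.$$
The Paley–Zygmund inequality gives
$$\mathbb P(\bar\xi_i\ge\rho/6)\ge\mathbb P(Y\ge e^{-1/6}\mathbb EY)\ge\frac{(1-e^{-1/6})^2}{M}\ge\frac1{50M}.$$
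At least one of these $M-1$ independent events occurs with probability at least $1-e^{-1/75}\ge1/100$. □

Every other task belongs to a visible cell $j$, uniform on $\{2,\dots,d\}$. Its distribution depends on an unknown $\omega_j$ in a set $\mathcal K$ of size $K\ge16$. Let $Q_w$ be the law of the learner's data from such a task when $\omega_j=w$.

**Lemma 6.** *Suppose some law $Q_\circ$ satisfies $\chi^2(Q_w\|Q_\circ)\le(d-1)\log K/(2N)$ for all $w\in\mathcal K$. For uniform $\omega\in\mathcal K^{d-1}$, every estimator has $\mathbb P(\widehat\omega_j\ne\omega_j)\ge1/2$ for each $j$.*

*Proof.* Condition on the other coordinates, and compare with the experiment that uses $Q_\circ$ in cell $j$. That cell has probability $1/(2(d-1))$, and KL divergence is at most $\chi^2$. The $N$-task divergence is thus at most $(\log K)/4$. Fano's inequality bounds the error below by $1-1/4-\log2/\log K\ge1/2$. □

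### B.3 Rare large errors

*Proof of (2).* Let
$$q=\lfloor1/(2p)\rfloor,\qquad K=q\lfloor M/3\rfloor,\qquad \mathcal K=\{0,\dots,K-1\}.$$
Then $K\ge16$ and $K\ge M/\rho\ge\sqrt{Mm}$. Use the convex parameter set $\mathcal T=\{\vartheta:0\le\vartheta_j\le\vartheta_1\le1\text{ for }j\ge2\}$.

**Tasks.** A cell task has descriptor $(j,E)$, where $E\subseteq\mathcal K$ and $|E|\le M/3$. Its candidates are the integers in $E\cup(E-1)\cup(E+1)$, or $\{0,1\}$ if $E$ is empty. Candidate $x$ has constant welfare $1-\mathbf 1_E(x)$; call it *bad* if $x\in E$. The observation is a uniform sign $\zeta$, and the centered corrections are
$$g_1=8m\zeta\big(x^2-\mathbf 1_E(x)/2\big),\qquad g_j=-16m(K-1)\zeta x.$$

**Selection.** Suppose $\vartheta_1\ge1/2$. Put $u_j=(K-1)\vartheta_j/\vartheta_1$, let $\widehat\omega_j\in\mathcal K$ be an integer nearest to $u_j$, and put $\Lambda=8m\bar\zeta\vartheta_1$. Up to a common constant, candidate $x$ has empirical loss
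$$(1-\Lambda/2)\mathbf 1_E(x)+\Lambda(x-u_j)^2.$$

- If $\bar\zeta\le0$, the selection is good. Both extreme candidates are good, and the one farther from $u_j$ strictly beats every bad candidate.
- If $\bar\zeta>0$ and $\widehat\omega_j\in E$, the selection is bad. Here $\Lambda\ge4$, so $\widehat\omega_j$ strictly beats every good candidate.
- If $\bar\zeta>0$ and $u_j$ is an integer outside $E$, the selection is good. From any bad $x$, walk toward $u_j$ until first leaving $E$. The resulting candidate is in the bank, and its loss is smaller by at least $1+\Lambda/2$.

Let $\beta=\mathbb P(\bar\zeta>0)\in[1/4,1/2]$. The task risk is at least $\beta\mathbf 1_E(\widehat\omega_j)$, with equality when $u_j$ is an integer.

**Task laws.** Split $\mathcal K$ into $\lfloor M/3\rfloor$ blocks of length $q$. Under $Q_\circ$, each block independently contributes at most one element to $E$: each element with probability $p$, and none with probability $1-qp\ge1/2$. Under $Q_w$, move probability $p\alpha$ from the element $w$ to the empty outcome of its block. Then
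$$\chi^2(Q_w\|Q_\circ)=p\alpha^2+\frac{p^2\alpha^2}{1-qp}\le2p\alpha^2.$$
Lemma 6 applies with $\alpha^2=\min\{1,(d-1)\log K/(4Np)\}$. Descriptors determine these tasks, so neither observations nor revealed laws add information.

**Excess risk.** The comparator $\vartheta_1=1$, $\vartheta_j=\omega_j/(K-1)$ has risk $\beta p(1-\alpha)/2$. Any parameter with $\vartheta_1\ge1/2$ exceeds this by at least
$$\frac{\beta p\alpha}{2(d-1)}\sum_{j=2}^d\mathbf 1\{\widehat\omega_j\ne\omega_j\}.$$
If $\vartheta_1<1/2$, Lemma 5 gives risk at least $p/2$, so the same bound holds with arbitrary $\widehat\omega$. By Lemma 6, the expected excess averaged over $\omega$ is at least $p\alpha/16$. This proves (2). □

### B.4 Limited evaluation data

*Proof of (3).* Let $m_0$ be a large universal constant. If $m\le m_0$ or $v>\sqrt m$, then $\nu\le C\rho$, and (2) suffices for large $N$. Assume $m>m_0$ and $v\le\sqrt m$. In view of (2), it is enough to prove the lower bound $c\sqrt{\nu d\log(Mm)/N}$.

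**Intervals and shifts.** Put $n=m+v$ and $\ell=2\lceil\sqrt v\rceil$. Partition $\mathbb Z$ into intervals $J_a$ of $\ell$ consecutive integers, where $\max J_a\in\{a\ell,a\ell+1\}$ has the parity of $m$. Let $y_a$ be the midpoint of $J_a$. Define
$$T=\lfloor\sqrt m/\ell\rfloor,\qquad H=\min\{T,M-2\},\qquad \mathcal B_w=\{1\le b\le T:\ 2\le b-w\le M-1\}.$$
At least $\max\{T,M-2\}$ consecutive integers $w$ satisfy $H/2\le|\mathcal B_w|\le H$. Let $\mathcal K$ consist of those divisible by a universal integer $L\ge2$, chosen below. For $m_0$ large in terms of $L$, we have $T\ge\sqrt{m/v}/8\ge m^{1/4}/8$, and hence
$$K\ge16,\qquad \log K\ge c\log(Mm),\qquad H/\sqrt{mv}\ge c\nu.\tag{5}$$
Take $\mathcal T=\{0\}\cup(\{1\}\times\mathcal K^{d-1})$.

**Tasks and selection.** A cell task has descriptor $(j,\sigma)$, with signs $\sigma_2,\dots,\sigma_{M-1}$, and a hidden bias $\mu$. Set $\sigma_i=0$ for all other integers $i$. An observation consists of a sign $x$ with mean $\mu$ and an independent centered control $\zeta$. The control equals $1$ with probability $1-1/(mN)$, and $1-mN$ otherwise. For $1\le i\le M$, set
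$$w_i=(1+\sigma_ix)/2,\qquad g_1=\zeta(y_i^2-2mxy_i),\qquad g_j=2\zeta\ell y_i.$$

Write $\Sigma_t$ for the sum of the first $t$ signs $x$. Suppose $\vartheta_1=1$, $\vartheta_j=u$, and all training controls equal one. The empirical correction is then $(y_{i+u}-\Sigma_m)^2$ plus a common constant. If $\Sigma_m\in J_a$, its minimizer is $a-u$ clipped to $[1,M]$. The margin is at least $\ell\ge2$, which the direct loss cannot overturn. The selected mean welfare is therefore $(1+\sigma_{a-u}\mu)/2$. Using this expression also when some training control differs from one changes any risk by at most $1/N$.

**Task laws.** Let $\mathsf P_\mu$ be the law of $n$ independent signs with mean $\mu$. Fix a grid of $n+1$ biases in $(-1,1)$ containing zero. By the Vandermonde determinant, the corresponding laws span all exchangeable signed measures on $\{-1,1\}^n$. Thus there are real weights $h_b$ on the grid with
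$$\sum_\mu h_b(\mu)\mathsf P_\mu=\mathbf 1\{\Sigma_n\in J_{b+1}\}\,\mathsf P_0.$$
Choose a law $\pi$ with full support on the grid and $\pi(0)=1-p/2$. When $\omega_j=w$, give $(\sigma,\mu)$ probability
$$2^{-(M-2)}\Big[\pi(\mu)+\alpha\sum_{b\in\mathcal B_w}\sigma_{b-w}h_b(\mu)\Big].$$
For small $\alpha>0$, this is a probability law with $\mu$-marginal $\pi$.

Let $Q_\circ$ be the data law at $\alpha=0$. We use the standard binomial estimates $\mathsf P_0(\Sigma_t=y)\le C/\sqrt t$, and $\mathsf P_0(\Sigma_m=y)\ge c/\sqrt m$ for attainable $|y|\le2\sqrt m$. The controls carry no information, and $\sum_\mu\pi(\mu)\mathsf P_\mu\ge\mathsf P_0/2$. Hence
$$\chi^2(Q_w\|Q_\circ)\le2\alpha^2\sum_{b\in\mathcal B_w}\mathsf P_0(\Sigma_n\in J_{b+1})\le C\alpha^2H\sqrt{v/m}.$$
Lemma 6 applies with $\alpha^2=c\,d\log K\sqrt{m/v}/(NH)$. This $\alpha$ is small enough when $N$ is large.

**The cost of a wrong shift.** Let $R=\Sigma_n-\Sigma_m$. Given the task and training data, $R/v$ has mean $\mu$. By orthogonality of the signs $\sigma_i$, shift $u$ therefore has mean welfare
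$$\frac12+\frac\alpha2\sum_{b\in\mathcal B_w}\kappa_b(u-w),\qquad \kappa_b(t)=\frac1v\mathbb E_{\mathsf P_0}\big[R\,\mathbf 1\{\Sigma_m\in J_{b+t},\ \Sigma_m+R\in J_{b+1}\}\big].$$
Since $u-w$ is a multiple of $L$, there are three cases.

- If $t=0$, the event forces $R>0$. Given $R\in[1,\ell]$, at least $R/2$ attainable values of $\Sigma_m$ realize it. By symmetry, $\mathbb E[R^2\mathbf 1\{0<R\le\ell\}]\ge(v-\mathbb ER^4/\ell^2)/2\ge v/8$. Thus $\kappa_b(0)\ge c_1/\sqrt m$ for a universal $c_1>0$.
- If $t\ge L$, the event forces $R<0$, so $\kappa_b(t)\le0$.
- If $t\le-L$, it forces $R>L\ell$. Thus $\kappa_b(t)\le\frac{C\ell}{v\sqrt m}\cdot\frac{\mathbb ER^2}{L\ell}=\frac C{L\sqrt m}$.

Choose $L$ so that the last bound is at most $c_1/(2\sqrt m)$. Every wrong shift then loses at least $c\alpha H/\sqrt m$ in its cell.

Finally, $\vartheta=0$ has risk at least $p/2$. The comparator $(1,\omega)$ has risk at most $p/4$, since neither the anchor nor a task with $\mu=0$ contributes. For large $N$, the excess $p/4$ also exceeds $c\alpha H/\sqrt m$. Lemma 6 and (5) now give expected excess at least
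$$\frac{c\alpha H}{\sqrt m}-\frac2N\ge c\sqrt{\frac{\nu d\log(Mm)}N}-\frac2N.$$
The last term is absorbed for large $N$. □

## C PROOF OF THE GUARDED RATE

### C.1 The upper bound

If $\eta>1/16$, use the bound $\rho$ on direct risk from Appendix B.1. Otherwise put $t_*=\rho\eta^{-1/4}/2$ and write $\theta=(\vartheta,t)$. Let $\overline W_i$ be evaluation welfare. Let $\Delta$ and $\Delta_0$ be the ranges over $i$ of $\overline W_i-\widehat W_i$ and $W_i-\widehat W_i$, respectively. Since $v\ge m$, boundedness, Hoeffding's inequality and a union bound give $P\Delta^4+P\Delta_0^4\le C\rho^4$.

**Approximation.** We have $W_{I_\vartheta}-W_{I^0}\le\Delta_0-G_\vartheta$. Consequently,
$$\mathcal R(\vartheta,t_*)-\mathcal R(\vartheta)\le P(\Delta_0-t_*)_+\le P\Delta_0^4/t_*^3\le C\rho\eta^{3/4}.\tag{6}$$

**Decomposition.** The fit $\widehat\theta=(\widehat\vartheta,\widehat t)$ minimizes $P_NY_\theta$, where $Y_\theta=\overline W_{I^0}-\overline W_{I_\theta}$. The mean $PY_\theta$ differs from $\mathcal R(\theta)$ by a constant. With $A_z(\theta)=\mathbf 1\{z<G_\vartheta\le t\}$,
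$$Y_\theta=\int_0^{t_*}A_z(\theta)\,dz+e_\theta,\qquad e_\theta=(\overline W-\widehat W)_{I^0}-(\overline W-\widehat W)_{I_\theta}.$$
Both $I_\theta$ and $A_z(\theta)$ are determined by the pairwise loss comparisons and the signs of $\widehat W_{I^0}-\widehat W_i-t$. Lemma 3 applies to them with $d'=d+1\le2d$.

**The noise term.** We have $|e_\theta|\le\Delta$ and $|e_\theta-e_{\theta'}|\le\Delta\mathbf 1\{I_\theta\ne I_{\theta'}\}$. Apply Lemma 3 to $Q$ reweighted by $\Delta^2$. It gives $L^2(Q)$ covers of radius $\epsilon\|\Delta\|_{L^2(Q)}$ and size $\mathcal N_\epsilon\le(5M/\epsilon)^{8d}$. The uniform-entropy inequality (van der Vaart & Wellner, 1996, Theorem 2.14.1) yields
$$\mathbb E\sup_\theta|(P-P_N)e_\theta|\le\frac{C\|\Delta\|_{L^2(P)}}{\sqrt N}\int_0^1\sqrt{1+\log\mathcal N_\epsilon}\,d\epsilon\le C\rho\sqrt\eta.\tag{7}$$

**The accepted gaps.** For $0<z<\widehat t$, the pair $(\widehat\vartheta,z)$ is feasible. Optimality gives
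$$0\ge P_N\big(Y_{\widehat\theta}-Y_{(\widehat\vartheta,z)}\big)\ge P_N\big[(z-\Delta)A_z(\widehat\theta)\big].$$
Hölder's inequality implies $P_NA_z(\widehat\theta)\le P_N\Delta^4/z^4$. This also holds for $z\ge\widehat t$, where $A_z=0$. With $s_z=(1+z/\rho)^{-4}$, it follows that $\mathbb EP_NA_z(\widehat\theta)\le Cs_z$.

For fixed $z\le t_*$, apply Lemma 4 to the functions $A_z(\theta)$, with $\phi(f)=Pf$, $s=s_z$ and $\lambda_z=\frac12\sqrt\eta(1+z/\rho)^2\le\frac12$. Rearranging and integrating over the confidence level gives
$$\mathbb E(P-P_N)A_z(\widehat\theta)\le2\lambda_z\big(s_z+\mathbb EP_NA_z(\widehat\theta)\big)+\frac{Cd\log(4M/s_z)}{\lambda_zN}\le C\sqrt\eta\,\frac{1+\log(1+z/\rho)}{(1+z/\rho)^2}.$$
The integral over $z$ is at most $C\rho\sqrt\eta$. Together with (7), this shows that for every fixed $\vartheta$,
$$\mathbb EPY_{\widehat\theta}\le\mathbb EP_NY_{\widehat\theta}+C\rho\sqrt\eta\le PY_{(\vartheta,t_*)}+C\rho\sqrt\eta.$$
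Apply (6) and take the infimum over $\vartheta$. □

### C.2 The lower bound

Put $\gamma=\min\{1,\sqrt{d/N}\}/(6\sqrt m)$ and draw $\omega$ uniformly from $\{-1,1\}^d$. A task has a uniform descriptor $j\in\{1,\dots,d\}$. An observation consists of a sign $x$ with mean $\gamma\omega_j$ and an independent centered control $\zeta$. The control equals $1$ with probability $1-1/(10m)$, and $1-10m$ otherwise.

Action $y\in\{-1,1\}$ has welfare $(1+yx)/2$ and correction $-\vartheta_jy\zeta$, with $\mathcal T=[-1,1]^d$. The wrong action has regret $\gamma$. The parameter $\vartheta=\omega$ selects correctly whenever all training controls equal one, so $\mathcal R^\star\le\gamma/10$.

Condition on target descriptor $j$ and on the other coordinates of $\omega$. Between the two values of $\omega_j$, the KL divergence of all source and target data is
$$\Big(\frac{2mN}d+m\Big)\gamma\log\frac{1+\gamma}{1-\gamma}\le9m\gamma^2\max\{1,N/d\}=\frac14.$$
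By Pinsker's inequality, every selection rule errs with probability at least $(1-8^{-1/2})/2>3/10$. Its expected excess risk, averaged over $\omega$, is at least $\gamma/5$. This completes the proof of Theorem 3. □
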